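# Ground States of Hopfield Type Neural Networks with Many Distorted Standards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is trained by the Hebb rule on distorted copies of $M$ standard-vectors of length $n$. For $M=1$ Litinskii found the ground state as a function of the distortion. We find it exactly for random standards whose number may grow as $\alpha n/\ln n$. The description holds below an explicit critical value of $\alpha$ and fails above it. We also obtain the degeneracy of the ground state and locate the local maxima that surround it.

## I. INTRODUCTION

We study the maxima of the functional
$$F(\sigma)=\sum_{i,j=1}^nJ_{ij}\sigma_i\sigma_j,\qquad \sigma_i=\pm1,\qquad {\bf J}={\bf S}^{\rm T}{\bf S}.\tag{1}$$
Its global maxima are the *ground states*. A vector is a *local maximum* if no reversal of one spin increases $F$. Local maxima are the fixed points of the network whose connection matrix is $\bf J$ with the diagonal removed.

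Let $\xi^1,\dots,\xi^M\in\{\pm1\}^n$ be the *standards*. Each is shown to the network $p$ times, and at the $l$-th showing its $l$-th coordinate is multiplied by $1-x$. The $Mp$ rows of $\bf S$ are therefore
$$(\xi^\mu_1,\dots,(1-x)\xi^\mu_l,\dots,\xi^\mu_n),\qquad \mu\le M,\quad l\le p.\tag{2}$$

Litinskii [1] solved the case $M=1$. As $x$ grows, the ground state differs from the standard in $k=0,1,2,\dots$ of the first $p$ coordinates, and the $k$-th rebuilding takes place at
$$x_k=p\,\frac{n-(2k-1)}{n+p-2(2k-1)}.\tag{3}$$
The degeneracy is $\binom pk$, and every local maximum is global. He named the use of a single standard as the main restriction of his approach. Later work treats thresholds, unequal distortions and multiplicative connections [2,3], but keeps this restriction.

Networks with many random patterns have been studied from other sides. Without distortions, a given pattern is a fixed point up to $M\sim n/(2\ln n)$, and all patterns are fixed points up to $n/(4\ln n)$ [4]. For small $M/n$ there are local maxima near the patterns [5], and the global optima lie near the patterns [6]. Random distortions are considered in [7], and the free energy in [8]. These results do not identify the ground state exactly.

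Here we remove the restriction to one standard. Theorem 1 gives the exact set of ground states of the model (1), (2) with random standards, together with the sharp bound on $M$ for this description. Theorem 2 shows what replaces the absence of other local maxima. Both rest on Theorem 3, a sharp solvability criterion for random linear equations on an arbitrary subset of the cube. To our knowledge all three are new. They are stated in Sec. II, discussed in Sec. III and proved in the Appendix.

**Notations.** We put $q=n-p$, $y=x/p$, $P=\{1,\dots,p\}$ and $Q=\{p+1,\dots,n\}$. The *column* at site $i$ is $g_i=(\xi_i^1,\dots,\xi_i^M)$. The basis vectors of $\mathbb R^M$ are $e_\mu$, norms are Euclidean, and $H(u)=-u\ln u-(1-u)\ln(1-u)$. The $\xi_i^\mu$ are independent uniform signs, and
$$n\to\infty,\qquad \frac pn\to\rho\in(0,1),\qquad M=o(n),\qquad \frac{M\ln n}{n}\to\alpha\in[0,\infty].$$
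"W.h.p." means with probability tending to one. A quantity is *negligible* if it decays faster than every power of $p$. The letter $C$ denotes constants.

## II. MATHEMATICAL RESULTS

### A. Basic model with $M$ standards

Introduce the overlap vectors
$$a(\sigma)=\sum_{i\in P}\sigma_ig_i,\qquad b(\sigma)=\sum_{i\in Q}\sigma_ig_i,$$
and write $a^\mu=a(\xi^\mu)$, $b^\mu=b(\xi^\mu)$. Since $F=\sum_{\mu,l}(a_\mu+b_\mu-x\xi_l^\mu\sigma_l)^2$, we have to maximize
$$\Phi=F/p-Mx^2=(1-2y)|a|^2+2(1-y)\,a\cdot b+|b|^2.\tag{4}$$
Following [1], let the *class* $\Sigma_k^\mu$ consist of the vectors that equal $\xi^\mu$ on $Q$ and differ from it at exactly $k$ sites of $P$.

The *rebuilding region* is defined by $(2y-1)\rho>|1-y|(1-\rho)$. It is the interval $(y_-,y_+)$, where
$$y_-=\frac1{1+\rho},\qquad y_+=\frac{1-2\rho}{1-3\rho}\ \text{ if }\rho<\tfrac13,\qquad y_+=\infty\ \text{ if }\rho\ge\tfrac13 .$$
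For $y\ne y_\pm$ we define a set $\Gamma(y)$ of configuration vectors and a critical value $\alpha_c(y)>0$.

**1°. Outside the rebuilding region.** For $y<y_-$ take the vectors of the one-element classes $\pm\Sigma_0^\mu$, $\mu\le M$. For $y>y_+$ take those of $\pm\Sigma_p^\mu$. Let $\Gamma(y)$ consist of those among them with the largest $\Phi$. Put
$$\begin{aligned}S_P&=(1-2y)\rho+|1-y|(1-\rho),&V_P&=(1-2y)^2\rho+(1-y)^2(1-\rho),\\ S_Q&=|1-y|\rho+1-\rho,&V_Q&=(1-y)^2\rho+1-\rho,\end{aligned}\tag{5}$$
$$\alpha_c(y)=\min\left\{\frac{S_P^2}{2V_P},\ \frac{S_Q^2}{2V_Q}\right\}.\tag{6}$$
Here $S_P$ and $S_Q$ are positive.

**2°. Inside the rebuilding region.** Completing the square in (4) gives
$$\Phi=K|b|^2-t\,|a-cb|^2,\qquad t=2y-1>0,\quad c=\frac{1-y}{t},\quad K=\frac{y^2}{t}.\tag{7}$$
Put $\kappa=(p-cq)/2$ and $\varphi=\lim\kappa/p\in(0,1)$.

The vector $a$ is confined to a shifted lattice. Indeed, if $\pi_\nu=\prod_{i\in P}\xi_i^\nu$ and $s=\prod_{i\in P}\sigma_i$, then $a(\sigma)$ belongs to
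$$\Lambda_s=\{v\in\mathbb Z^M:\ v_\nu\equiv p-1+s\pi_\nu\ \ ({\rm mod}\ 4)\ \text{ for all }\nu\}.$$
Consider the family of straight lines
$$L_{\mu,v}(y)=|v+b^\mu|^2-2y\,(v+b^\mu)\cdot v=K|b^\mu|^2-t|v-cb^\mu|^2,\qquad v\in\Lambda_{1}\cup\Lambda_{-1}.\tag{8}$$
Call $(\mu,v)$ a *leading pair* if its line is the highest at $y$. To find one, round $cb^\mu$ coordinatewise to $\Lambda_s$ and compare the $2M$ results. Every leading pair satisfies
$$|v_\nu-cb^\mu_\nu|\le2\quad\text{for all }\nu.\tag{9}$$
Let $\Gamma(y)$ consist of the vectors $\pm\sigma$ such that $\sigma=\xi^\mu$ on $Q$ and $a(\sigma)=v$ for a leading pair $(\mu,v)$. Put
$$\alpha_c(y)=\min\left\{\frac{1-\rho}2,\ 2\rho H(\varphi)\right\}.\tag{10}$$

**Theorem 1.** *Fix a real $y\neq y_\pm$.*

*(a) If $\alpha<\alpha_c(y)$, then w.h.p. the set of ground states is exactly $\Gamma(y)$.*

*(b) If in addition $y\in(y_-,y_+)$, then w.h.p. the ground states lie in classes $\pm\Sigma^\mu_k$ with $|k-\kappa|\le1$, and their number is*
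$$\exp\{n[\rho H(\varphi)-\alpha/2]+o(n)\}.\tag{11}$$
*On any compact subinterval of $(y_-,y_+)$ where $\alpha<\alpha_c$, statements (a) and (b) hold w.h.p. for all $y$ simultaneously.*

*(c) If $\alpha>\alpha_c(y)$, then w.h.p. $\Gamma(y)$ contains no ground state.*

**Note 1.** For $M=1$ we have $\Lambda_1\cup\Lambda_{-1}=p+2\mathbb Z$, and (8) becomes the family of lines of [1]. The leading value is $v=p-2k$, where $k$ is the integer nearest to $\kappa$, and the equation $\kappa=k-\frac12$ is Eq. (3). For general $M$ the rebuilding points in the interval of Theorem 1(b) are the corners of the upper envelope of (8).

### B. Other local maxima

For $M=1$ the class $\Sigma_k^1$ contains local maxima only if $|k-\kappa|\le\frac12$. With $M$ standards this window is $M$ times wider.

**Theorem 2.** *Fix $y\in(y_-,y_+)$ and $\varepsilon\in(0,1)$.*

*(a) W.h.p. no class $\Sigma_k^\mu$ with $|k-\kappa|>(1+\varepsilon)M/2$ contains a local maximum.*

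*(b) Let $\alpha<\alpha_c(y)$ and $M/\ln n\to\infty$, and fix $\mu$. W.h.p. every class $\Sigma_k^\mu$ with $|k-\kappa|\le(1-\varepsilon)M/2$ contains $\exp\{n\rho H(\varphi)+o(n)\}$ local maxima.*

### C. Random linear equations

The main difficulty in Theorem 1 is to show that the system $a(\sigma)=v$ has solutions.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $A>0$. Let $\Omega\subset\{\pm1\}^p$ be any set of vectors with a common product of coordinates. Let $\xi^1,\dots,\xi^N\in\{\pm1\}^p$ be independent, each uniform among the vectors with a prescribed product of coordinates. Let $v_j$ be an integer congruent modulo 4 to $\xi^j\cdot\sigma$, $\sigma\in\Omega$ (this residue is not random). Suppose that*
$$|v_j|\le A\sqrt p\,\ln p,\qquad\sum_jv_j^2\le\frac{Ap^2}{\ln p},\qquad|\Omega|\,p^{-N/2}\ge e^{2\varepsilon p}.$$
*Then the system $\xi^j\cdot\sigma=v_j$, $j\le N$, has at least $|\Omega|\,p^{-N/2}e^{-\varepsilon p}$ solutions in $\Omega$, except with a probability that is negligible uniformly in $\Omega$, $N$ and $v$.*

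**Note 2.** The expected number of solutions is at most $|\Omega|(C/\sqrt p)^N$, so the threshold $N\sim2\ln|\Omega|/\ln p$ is sharp. The closest results known to us concern the discrepancy of random integer matrices [9]. There $\sigma$ ranges over the whole cube, the right-hand sides are near zero, and discrepancy at most one is obtained for $p\ge CN\ln N$. For one equation on an arbitrary large set, an upper bound $C/\sqrt p$ on the fraction of solutions is proved in [10]. We need the corresponding lower bound.

## III. DISCUSSION AND INTERPRETATIONS

### A. Neural networks

**1°.** Below the critical load the ground state selects one standard and reproduces its undistorted part without error. The number of errors in the distorted part is within one of $\kappa$, a value that does not depend on $M$. The other standards decide where these errors may be placed. In agreement with (11), each of them divides the degeneracy by roughly $\sqrt p$.

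**2°.** The two terms of (10) describe different failures. For $\alpha>(1-\rho)/2$, crosstalk destabilizes the undistorted part. For $\alpha>2\rho H(\varphi)$, a class has too few vectors to satisfy $M-1$ equations. The critical value tends to zero at each finite end of the rebuilding region.

**3°.** Theorem 2 shows that the fixed points and the ground states, which coincide in [1], now separate. The fixed points attached to a standard occupy about $M$ consecutive classes. For $0<\alpha<\alpha_c$ they outnumber the ground states exponentially.

### B. The Ising model

At $y=0$, Eq. (4) is the usual Hopfield Hamiltonian up to sign, and $\alpha_c=\frac12$. Thus its ground state is exactly a stored pattern for $\alpha<\frac12$, and is not one for $\alpha>\frac12$. This range is twice the range $\alpha<\frac14$ in which all patterns are known to be stable.

At $y=1$ the subsystems $P$ and $Q$ decouple, and the first minimizes $|a|^2$. Its ground state reaches the bound imposed by the lattice up to $M\sim2p\ln2/\ln p$.

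**Note 3.** Unlike the theorem of [1], our results are asymptotic. They do not cover $y=y_\pm$ or $\alpha=\alpha_c$, and they do not identify the ground state for $\alpha>\alpha_c$.

## IV. APPENDIX

We use Hoeffding's inequality $\Pr(Z>r)\le e^{-r^2/2|u|^2}$ for a sum $Z=\sum_j u_j\epsilon_j$ of independent uniform signs, and the related bound $\mathbb E e^{Z^2/4|u|^2}\le\sqrt2$. We also use two published facts.

**(F1)** [14, Theorem 5.3]. Let $\xi$ be uniform on the cube, and let $\xi^{(i)}$ be $\xi$ with coordinate $i$ reversed. If $\sum_i(f(\xi^{(i)})-f(\xi))^2\le V$ for all $\xi$, then $\Pr(|f-\mathbb Ef|>r)\le2e^{-r^2/V}$.

**(F2)** Kolmogorov's lower bound [15, Lemma 8.1]. If $z\to\infty$ and $z\max_j|u_j|/|u|\to0$, then $\Pr(Z>z|u|)\ge e^{-(1+o(1))z^2/2}$.

### A. Typical standards

**Lemma 1.** *Let $w_1,\dots,w_n$ be nonrandom, uniformly bounded weights. Put $V=\sum_jw_j^2$ and $h^\mu_\nu=\sum_jw_j\xi_j^\mu\xi_j^\nu$. The following hold w.h.p.*

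*(i) For all $\mu\ne\nu$ we have $|h_\nu^\mu|\le C\sqrt n\ln n$ and*
$$\sum_{\lambda\ne\mu}(h_\lambda^\mu)^2=MV+O(n\sqrt M\ln n),\qquad\sum_{\lambda\ne\mu,\nu}(h^\mu_\lambda\pm h^\nu_\lambda)^2=2MV+O(n\sqrt M\ln n).$$

*(ii) For every set $D$ of $d\ge1$ sites and all signs $\sigma_i$,*
$$\Big|\sum_{i\in D}\sigma_ig_i\Big|^2\le Cd\,(M+d\ln(en/d)).$$

*(iii) For $B=P,Q$, uniformly over unit vectors $u$,*
$$\sum_{i\in B}|g_i\cdot u|=|B|\,\mathbb E|g\cdot u|+o(n),$$
*where $g$ is an independent uniform sign vector.*

*Proof.* (i) The first bound is Hoeffding's inequality. Given $\xi^\mu$, the first sum has independent terms of mean $V$ and subexponential norm $O(n)$. Given $\xi^\mu$ and $\xi^\nu$, the same is true of the second sum, with mean $2V\pm2\sum_jw_j^2\xi_j^\mu\xi_j^\nu=2V+O(\sqrt n\ln n)$. Bernstein's inequality bounds each failure probability by $n^{-3}$.

(ii) We have $\mathbb E\exp(|\sum_D\sigma_ig_i|^2/4d)\le2^{M/2}$. Apply Markov's inequality, then sum over the at most $(2en/d)^d$ signed sets and over $d$.

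(iii) By symmetrization and contraction [15, Lemma 6.3 and Theorem 4.12], the expected supremum of the error is at most $4\mathbb E|\sum_{B}g_i|\le4\sqrt{nM}$. ∎

We apply (i) to finitely many choices of weights. In particular, uniformly in $\mu$,
$$|a^\mu-pe_\mu|=o(n),\qquad|b^\mu-qe_\mu|=o(n).\tag{12}$$

### B. When a standard is the exact maximum

Consider the functional
$$W(\sigma)=\sum_{i\ne j\in I}w_{ij}\,(g_i\cdot g_j)\,\sigma_i\sigma_j$$
in two cases.

- *Case I:* $y$ lies outside $[y_-,y_+]$ and $I=P\cup Q$. The weight is $1-2y$ inside $P$, $1$ inside $Q$, and $|1-y|$ between the blocks. For $y>y_+$ we first reverse all spins of $P$. Then $\Phi=W+{\rm const}$, and the vectors compared in Sec. II A, 1° become $\pm\xi^\mu$.
- *Case II:* $I=Q$ and $w_{ij}=1$, so that $W=|b|^2-qM$.

For $i$ in a block $B\subset I$, put $S_B=\lim n^{-1}\sum_jw_{ij}$ and $V_B=\lim n^{-1}\sum_jw_{ij}^2$. Let $\alpha_*=\min_BS_B^2/(2V_B)$. This is (6) in Case I and $(1-\rho)/2$ in Case II. Define the stabilities
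$$\Delta_i^\mu=\sum_{j\in I,\,j\ne i}w_{ij}(g_i\cdot g_j)\xi_i^\mu\xi_j^\mu .$$
If $\sigma$ is $\xi^\mu$ reversed on $D$, then
$$W(\sigma)=W(\xi^\mu)-4\sum_{i\in D}\Delta_i^\mu+4\sum_{i\ne j\in D}w_{ij}(g_i\cdot g_j)\xi_i^\mu\xi_j^\mu.\tag{13}$$

**Lemma 2.** *(a) If $\alpha<\alpha_*$, there is $\varepsilon_0>0$ such that w.h.p. every $\sigma\in\{\pm1\}^I$ other than $\pm\xi^1,\dots,\pm\xi^M$ has $W(\sigma)\le\max W-\varepsilon_0n$. Also, for a fixed $\mu$, w.h.p. $\Delta_i^\mu\ge\varepsilon_0n$ for all $i\in I$.*

*(b) If $\alpha>\alpha_*$, there is $\varepsilon_0>0$ such that w.h.p. every $\mu$ has a site $i$ with $\Delta_i^\mu\le-\varepsilon_0n$.*

*Proof.* Steps 1°–3° use arguments of the kind found in [4–6]. Step 4° is a cavity argument, which avoids requiring all standards to be stable.

**1°.** We show that every $\sigma$ with $W(\sigma)\ge\max W-n^{3/2}$ is within Hamming distance $o(n)$ of some $\pm\xi^\mu$.

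Since $|b|^2\le\sum_Q|g_i\cdot b|$, Lemma 1(iii) with $u=b/|b|$ gives
$$|b|\le q\,\mathbb E|g\cdot u|+o(n)\le q+o(n).\tag{14}$$
Similarly $|a|\le p+o(n)$.

In Case I, consider $(1-2y)X^2+2|1-y|XY+Y^2$ on $[0,\rho]\times[0,1-\rho]$. It increases in $Y$. At $Y=1-\rho$ it increases in $X$, because $S_P>0$. So its only maximum is at the corner, and by (12) the value $W(\xi^1)/n^2$ attains this maximum up to $o(1)$. Hence our $\sigma$ satisfies
$$|b|=q+o(n),\qquad|a|=p+o(n),\qquad a\cdot b=pq+o(n^2).$$
In Case II the first of these relations follows directly from (12) and (14).

Put $Z=g\cdot u$. By (14), $\mathbb E(|Z|-1)^2=2-2\mathbb E|Z|=o(1)$. Therefore
$$2\Big(1-\sum_\nu u_\nu^4\Big)=\mathbb E(Z^2-1)^2\le\big(\mathbb E(|Z|-1)^2\big)^{1/2}\big(\mathbb E(|Z|+1)^6\big)^{1/2}=o(1).$$
So $u=\pm e_\mu+o(1)$ for some $\mu$. Then $b_\mu=\pm q+o(n)$, and in Case I also $a_\mu=\pm p+o(n)$ with the same sign.

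**2°.** Let $\alpha<\alpha_*$. Choose $\gamma>1$ and $\varepsilon_0>0$ such that $S_B-2\varepsilon_0>\sqrt{2\gamma\alpha V_B}$ for each block. Let $D\subset B$ have bounded size. Since $|g_i\cdot g_j|\le M$, for $i\in D$ we have
$$\Delta_i^\mu=S_Bn+\sum_{\lambda\ne\mu}\xi_i^\mu\xi_i^\lambda\,\tilde h_\lambda^\mu+o(n),\qquad\tilde h^\mu_\lambda=\sum_{j\in I\setminus D}w_{ij}\xi_j^\mu\xi_j^\lambda.\tag{15}$$
Removing $D$ changes each $h_\lambda^\mu$ by $O(1)$. So on the event of Lemma 1, the bounds (i) hold for $\tilde h$, for all such $D$ at once.

Condition on the columns outside $D$, and assume they satisfy these bounds. The sums in (15) are then independent for different $i\in D$, with variance $(\alpha V_B+o(1))n^2/\ln n$. For $\mu\ne\nu$, the total of the two sums has, given $\xi_i^\mu$ and $\xi_i^\nu$, mean $o(n)$ and variance $(2\alpha V_B+o(1))n^2/\ln n$. Hoeffding's inequality gives the conditional bounds
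$$\Pr(\Delta_i^\mu<\varepsilon_0n\ \text{for all }i\in D)\le n^{-\gamma|D|},\tag{16}$$
$$\Pr(\Delta_i^\mu+\Delta_i^\nu<2\varepsilon_0n)\le n^{-2\gamma},\qquad\Pr(|\Delta_i^\mu|>C_1n)\le n^{-3},\tag{17}$$
with a suitable constant $C_1$. The last assertion of (a) follows from (16) with $|D|=1$.

**3°.** Fix an integer $d_0>1/(\gamma-1)$. By (16), (17) and a union bound, w.h.p. all $|\Delta_i^\mu|\le C_1n$, and each $\mu$ has fewer than $d_0$ sites per block with $\Delta^\mu_i<\varepsilon_0n$. For $|D|=d=o(n)$, Eq. (13) and Lemma 1(ii) now give
$$W(\sigma)-W(\xi^\mu)\le-4(d-2d_0)\varepsilon_0n+8d_0C_1n+d\cdot o(n).$$
Together with 1°, this shows that for every constant $A$, all $\sigma$ with $W(\sigma)\ge\max W-An$ lie within bounded distance of some $\pm\xi^\mu$.

**4°.** For a site $i$ write
$$W=W_i+2\sigma_if_i,\qquad f_i(\sigma)=\sum_{j\ne i}w_{ij}(g_i\cdot g_j)\sigma_j .$$
The term $W_i$ involves neither $\sigma_i$ nor $g_i$. Let $\tau$ maximize $W_i$, and let $\nu(i)$ be the index of the standard nearest to $\pm\tau$ on $I\setminus\{i\}$. Ties are broken by a fixed rule.

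The index $\nu(i)$ depends only on the columns other than $g_i$. We can therefore use (16) for $\mu=\nu(i)$ and (17) for the other $\mu$. Since $n(n^{-\gamma}+Mn^{-2\gamma})\to0$, w.h.p.
$$\Delta_i^\mu+\Delta_i^{\nu(i)}\ge2\varepsilon_0n\quad\text{for all }i\text{ and }\mu.\tag{18}$$

Within bounded distance of $\xi^\mu$ we have $\xi_i^\mu f_i=\Delta_i^\mu+O(M)$. Applying this to a maximizer of $W$ gives $\max W\le W_i(\tau)+3C_1n$. The better of the two extensions of $\tau$ to site $i$ has $W=W_i(\tau)+2|f_i(\tau)|$. By 3° it lies within bounded distance of $\pm\xi^{\nu(i)}$, so
$$\max W\ge W_i(\tau)+2\Delta_i^{\nu(i)}-O(M).$$

Suppose now that $W(\sigma)>\max W-\varepsilon_0n$ and that neither $\sigma$ nor $-\sigma$ is a standard. Up to sign, $\sigma$ is within bounded distance of some $\xi^\mu$ and differs from it at some site $i$. Then by (18)
$$W(\sigma)\le W_i(\tau)-2\Delta_i^\mu+O(M)\le\max W-4\varepsilon_0n+O(M).$$
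This contradiction proves (a).

**5°.** Let $\alpha>\alpha_*$. Choose a block $B$ and numbers $0<\gamma<\gamma'<1$, $\varepsilon_0>0$ with $(S_B+2\varepsilon_0)^2<2\gamma\alpha V_B$. Fix one set $D\subset B$ of $\lceil n^{\gamma'}\rceil$ sites. By Hoeffding's inequality, w.h.p. the sites of $D$ contribute $O(|D|+\sqrt{|D|M}\ln n)=o(n)$ to every $\Delta_i^\mu$. So (15) remains valid.

Lemma 1(i), with zero weights on $D$, shows that the sum in (15) has conditional variance $(1+o(1))V_BnM$ and coefficients $O(\sqrt n\ln n)$. By (F2) with $z=\sqrt{2\gamma\ln n}$, this sum is below $-(S_B+2\varepsilon_0)n$ with probability at least $n^{-\gamma-o(1)}$. These events are conditionally independent for $i\in D$. The probability that none of them occurs for some $\mu$ is at most $M\exp(-n^{\gamma'-\gamma-o(1)})\to0$. ∎

### C. One random equation

The next lemma is a local, lattice version of the fact that most projections of a high-dimensional measure are nearly Gaussian [11]. As in [10], we use Fourier inversion.

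**Lemma 3.** *Fix $\varepsilon,\beta>0$. Let $\mathsf P$ be a probability measure on vectors of $\{\pm1\}^p$ with a common product of coordinates. Denote its averages by $\langle\cdot\rangle$ and put $m=\langle\sigma\rangle$. Assume that*
$$\max_\sigma\mathsf P(\sigma)\le e^{-\varepsilon p},\qquad\langle e^{u\cdot(\sigma-m)}\rangle\le e^{\beta|u|^2/2}\quad\text{for all }u\in\mathbb R^p.\tag{19}$$
*Then for all but a negligible fraction of $\xi\in\{\pm1\}^p$, uniformly in $\mathsf P$, the following holds. If $v$ is congruent modulo 4 to the values of $\xi\cdot\sigma$, and $z=(v-\xi\cdot m)/\sqrt p$ satisfies $|z|\le\ln^2p$, then*
$$\mathsf P(\xi\cdot\sigma=v)\ge p^{-1/2}e^{-C(1+z^2)},\qquad C=C(\varepsilon).$$

*Proof.* Put $\ell=\ln^2p$, and let $\tilde O$ hide powers of $\ell$. The symbol $\mathbb E$ refers to uniform $\xi$.

Choose $\delta=\delta(\varepsilon)>0$ such that a Hamming ball of radius $\delta p$ has at most $e^{\varepsilon p/2}$ points. Two independent samples $\sigma,\sigma'$ then differ in at least $\delta p$ coordinates, except with probability $e^{-\varepsilon p/2}$. Since $\langle\sigma\cdot\sigma'\rangle=|m|^2$, the number $\omega=1-|m|^2/p$ lies in $[\delta,1]$ for large $p$.

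Put $X=\xi\cdot(\sigma-m)/\sqrt p$ and $G(\zeta)=\langle e^{\zeta X}\rangle$. Fix an integer $\eta$ with $|\eta|\le\ell/\delta+1$. Let $\mathsf P_\eta$ have density $e^{\eta X}/G(\eta)$ with respect to $\mathsf P$, and put
$$\zeta=\eta+{\rm i}\theta,\qquad\chi(\theta)=\langle e^{{\rm i}\theta X}\rangle_\eta=G(\zeta)/G(\eta).$$

**1°. Concentration for $|\theta|\le\ell^2$.** Jensen's inequality gives $G(\eta)\ge1$. For a unit vector $u$, the Cauchy–Schwarz inequality and (19) give $\langle e^{\pm u\cdot(\sigma-m)}\rangle_\eta\le e^{\beta(\eta^2+1)}$. By Jensen's inequality again,
$$\langle|u\cdot(\sigma-m)|\rangle_\eta\le\beta(\eta^2+1)+\ln2 .$$
So the vector $\langle(\sigma-m)e^{{\rm i}\theta X}\rangle_\eta$ has length $\tilde O(1)$ for every $\xi$.

Reversing $\xi_j$ changes $G(\zeta)$ by
$$G(\eta)\left[-\frac{2\zeta\xi_j}{\sqrt p}\big\langle(\sigma_j-m_j)e^{{\rm i}\theta X}\big\rangle_\eta+O\!\left(\frac{|\zeta|^2}p\right)\right].$$
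The squared moduli of the brackets sum over $j$ to $\tilde O(1/p)$. Since $|\chi|\le1$, fact (F1) applies with $V=\tilde O(1/p)$ to $\ln G(\eta)$, ${\rm Re}\,\chi$ and ${\rm Im}\,\chi$. Thus $|\chi-\mathbb E\chi|\le p^{-1/3}$ except with negligible probability, and
$$\mathbb E\big|G(\eta)e^{-\mathbb E\ln G(\eta)}-1\big|=O(p^{-1/3}).$$
As $G(\zeta)=\chi G(\eta)$, it follows that $\mathbb E\chi=\mathbb EG(\zeta)/\mathbb EG(\eta)+O(p^{-1/3})$.

**2°. The mean for $|\theta|\le\ell^2$.** We have $|\sigma-m|^2/p=\omega-2U$, where $U=m\cdot(\sigma-m)/p$. By (19), $\langle e^{rU}\rangle\le e^{\beta r^2/2p}$ for real $r$. Hence
$$\mathbb EG(\zeta)=\Big\langle\prod_j\cosh\frac{\zeta(\sigma_j-m_j)}{\sqrt p}\Big\rangle=e^{\omega\zeta^2/2}\big\langle e^{-\zeta^2U+O(|\zeta|^4/p)}\big\rangle=e^{\omega\zeta^2/2}\big(1+O(p^{-1/3})\big).$$
So for each such $\theta$, except with negligible probability, $\chi(\theta)$ is within $O(p^{-1/3})$ of
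$$\chi_0(\theta)=e^{{\rm i}\omega\eta\theta-\omega\theta^2/2}.$$
The expected measure of the set of exceptional $\theta$ is negligible, and $|\chi-\chi_0|\le2$. By Markov's inequality, $\int_{|\theta|\le\ell^2}|\chi-\chi_0|\,d\theta=o(1)$ except with negligible probability.

**3°. The range $\ell^2\le|\theta|\le\pi\sqrt p/4$.** With two independent samples,
$$\mathbb E|G(\zeta)|^2=\Big\langle\prod_j\cosh(A_j+{\rm i}B_j)\Big\rangle,\qquad A_j=\frac{\eta(\sigma_j+\sigma_j'-2m_j)}{\sqrt p},\quad B_j=\frac{\theta(\sigma_j-\sigma'_j)}{\sqrt p}.$$
For small real $A$,
$$|\cosh(A+{\rm i}B)|^2=1+\sinh^2A-\sin^2B\le e^{2A^2-\sin^2B}.$$
Also $\sin^2B_j\ge\theta^2/p$ whenever $\sigma_j\ne\sigma_j'$. Therefore
$$\mathbb E|\chi(\theta)|^2\le\mathbb E|G(\zeta)|^2\le e^{16\eta^2}\big(e^{-\delta\ell^4/2}+e^{-\varepsilon p/2}\big),$$
which is negligible. So the integral of $|\chi|$ over this range is $o(1)$ except with negligible probability.

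**4°. Inversion.** There are $O(\ell)$ values of $\eta$, so we may assume that 2° and 3° hold for all of them. Given $v$, let $\eta$ be the integer nearest to $z/\omega$. Then $|z-\omega\eta|\le\omega/2$. Since $X$ takes values in $z+(4/\sqrt p)\mathbb Z$,
$$\mathsf P_\eta(X=z)=\frac2{\pi\sqrt p}\int_{|\theta|\le\pi\sqrt p/4}\chi(\theta)e^{-{\rm i}\theta z}d\theta=\frac2{\pi\sqrt p}\left[\sqrt{\frac{2\pi}\omega}\,e^{-(z-\omega\eta)^2/2\omega}+o(1)\right]\ge\frac1{\sqrt p}.$$
Finally, $\mathsf P(X=z)=G(\eta)e^{-\eta z}\,\mathsf P_\eta(X=z)\ge p^{-1/2}e^{-z^2/\delta-|z|/2}$. ∎

### D. The proof of Theorem 3

We add the equations one at a time, as is done for the perceptron [12]. The uniform measure on the current solution set need not satisfy (19), so we tilt it. The use of linear tilts to control correlations is familiar from [13].

**1°.** Put $\beta=1/\varepsilon$. For a nonempty $T\subset\Omega$ define
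$$\Psi(T)=\max_{h\in\mathbb R^p}\Big\{\ln\sum_{\sigma\in T}e^{h\cdot\sigma}-\frac\beta2|h|^2\Big\}.$$
Since $h\cdot\sigma-\beta|h|^2/2\le\varepsilon p/2$,
$$\ln|T|\le\Psi(T)\le\ln|T|+\varepsilon p/2.\tag{20}$$
Choose a maximizer $h$, and let $\mathsf P_T(\sigma)\propto e^{h\cdot\sigma}$ on $T$. By stationarity its mean is $m=\beta h$. Comparing $h$ with $h+u$ gives
$$\ln\langle e^{u\cdot\sigma}\rangle\le u\cdot m+\beta|u|^2/2,$$
which is the second condition in (19). Moreover,
$$\mathsf P_T(\sigma)=e^{h\cdot\sigma-\beta|h|^2/2-\Psi(T)}\le e^{\varepsilon p/2-\Psi(T)}.$$
So Lemma 3, with $\varepsilon/2$ in place of $\varepsilon$, applies whenever $\Psi(T)\ge\varepsilon p$. Using the same $h$ for a subset $T'\subset T$, we get
$$\Psi(T')\ge\Psi(T)+\ln\mathsf P_T(T').\tag{21}$$

**2°.** Let $\Omega_j$ be the set of solutions of the first $j$ equations. Let $m^j$ be the mean of $\mathsf P_{\Omega_{j-1}}$, or zero if $\Omega_{j-1}$ is empty. Put $z_j=(v_j-\xi^j\cdot m^j)/\sqrt p$.

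The vector $\xi^j$ is independent of the earlier equations and has density at most 2 with respect to the uniform measure. Since $|m^j|^2\le p$, the conditional expectation of $\exp((\xi^j\cdot m^j)^2/4p)$ is at most $2\sqrt2$. Hence
$$\sum_j(\xi^j\cdot m^j)^2/p\le8N+4\sqrt p$$
except with probability $e^{-\sqrt p}$. The assumptions force $N=O(p/\ln p)$. Using also Hoeffding's inequality and the bounds on $v_j$, we conclude that, except with negligible probability,
$$\sum_jz_j^2=O(p/\ln p),\qquad\max_j|z_j|\le\ln^2p.$$
We may also assume that $\xi^j$ is not exceptional in Lemma 3 for $\mathsf P_{\Omega_{j-1}}$ at any step where $\Psi(\Omega_{j-1})\ge\varepsilon p$.

At each such step, (21) shows that $\Psi$ decreases by at most $\frac12\ln p+C(1+z_j^2)$. By induction, for all $j\le N$,
$$\Psi(\Omega_j)\ge\ln|\Omega|-\frac j2\ln p-C\sum_{i\le j}(1+z_i^2)\ge\varepsilon p.$$
The sum here is $o(p)$, so (20) with $T=\Omega_N$ gives the required number of solutions. ∎

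### E. The proof of Theorem 1

Outside the rebuilding region, (a) and (c) follow from Case I of Lemma 2 and Eq. (13). It remains to consider a compact interval $Y\subset(y_-,y_+)$, possibly a single point. By (9) with $\nu=\mu$, the vectors of $\Gamma(y)$ lie in classes with $|k-\kappa|\le1$.

**1°. The upper bound on $|\Gamma|$.** Cover the range of $c$ by a grid of spacing $1/n$. Up to sign, each vector of $\Gamma(y)$ equals some $\xi^\mu$ on $Q$ and satisfies $|a_\nu-c'b_\nu^\mu|\le3$ for all $\nu$, where $c'$ is the grid point nearest to $c$.

Condition on $\xi^\mu$ and on the columns in $Q$. The inequality for $\nu=\mu$ leaves $O(1)$ classes, with $k=\kappa+O(1)$. For a given $\sigma$, the other inequalities are independent events of probability at most $C/\sqrt p$. So the expected number of such vectors is at most
$$CM\,e^{pH(\varphi)+o(n)}(C/\sqrt p)^{M-1}.$$
If $\alpha>2\rho H(\varphi)$, this tends to zero, and $\Gamma(y)$ is empty w.h.p. For finite $\alpha$, Markov's inequality and a union bound over the $O(n)$ grid points give the upper bound in (11), uniformly on $Y$.

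**2°. The lower bound on $|\Gamma|$.** Let $\alpha<\alpha_c$ on $Y$. Condition on the products $\pi_\nu$ and on the columns in $Q$, and assume that the $b^\mu$ satisfy Lemma 1(i).

For each $\mu$ and $s$, round $cb^\mu$ coordinatewise to $\Lambda_s$, with ties rounded upward. As $c$ runs over its range, each coordinate changes $O(n)$ times. We obtain a list of $O(n^3)$ pairs $(\mu,v)$ which contains a leading pair for every $y\in Y$.

Fix a pair from the list, write $v_\mu=p-2k$, and condition also on $\xi^\mu$. Let $\Omega$ be the set of restrictions to $P$ of the vectors of $\Sigma_k^\mu$. Their product of coordinates is $(-1)^k\pi_\mu=s$. So the $M-1$ equations $a_\nu(\sigma)=v_\nu$, $\nu\ne\mu$, satisfy the congruences of Theorem 3. Lemma 1(i) gives the required bounds on $v_\nu$. Finally,
$$|\Omega|\,p^{-(M-1)/2}=\exp\{n[\rho H(\varphi)-\alpha/2]+o(n)\},$$
and the bracket is bounded away from zero on $Y$.

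Theorem 3 therefore applies with any sufficiently small $\varepsilon$. A union bound over the list shows that w.h.p., for all $y\in Y$, the set $\Gamma(y)$ is nonempty and its size is given by (11).

**3°. The ground states.** Keep $\alpha<\alpha_c$. Let $L^*$ be the value of the highest line (8), and put $b_*^2=\max_\mu|b^\mu|^2$. Rounding gives $L^*\ge Kb_*^2-4tM$, and by 2° the value $L^*$ is attained by $\Phi$.

If $\sigma$ equals some $\pm\xi^\mu$ on $Q$, then $\Phi(\sigma)\le L^*$, with equality exactly on $\Gamma(y)$. For every other $\sigma$, Eq. (7) and Case II of Lemma 2(a) give
$$\Phi(\sigma)\le K(b_*^2-\varepsilon_0n)<L^*.$$
The event in Case II does not depend on $y$. This proves (a) and (b), simultaneously on $Y$.

**4°. Above the threshold.** By 1° it remains to treat $\alpha>(1-\rho)/2$. Let $\sigma\in\Gamma(y)$. By Lemma 2(b), reversing a suitable spin of $Q$ increases $|b|^2$ by at least $4\varepsilon_0n$. By (9), after this reversal $|a-cb|\le(2+2|c|)\sqrt M$. So $\Phi$ increases by at least $4K\varepsilon_0n-O(M)>0$, and $\sigma$ is not even a local maximum. ∎

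### F. The proof of Theorem 2

For $\sigma\in\Sigma_k^\mu$ put $r=a(\sigma)-cb^\mu$, so that $r_\mu=2(\kappa-k)$. Reversing the spin $i\in P$ replaces $r$ by $r-2\sigma_ig_i$. By (7), no such reversal increases $\Phi$ if and only if
$$\sigma_i\,g_i\cdot r\le M\qquad\text{for all }i\in P.\tag{22}$$

**1°. Part (a).** Inequality (22) implies $|g_i\cdot r|\le2M-\sigma_ig_i\cdot r$. Sum this over $P$, and use $a\cdot r\ge c\,b^\mu\cdot r$, Eq. (12) and Lemma 1(iii):
$$p\,\mathbb E|g\cdot r|\le2Mp+|c|q\,|r_\mu|+o(n)|r|.$$
Jensen's inequality gives $\mathbb E|g\cdot r|\ge|r_\mu|$. Hölder's inequality and $\mathbb E(g\cdot r)^4\le3|r|^4$ give $\mathbb E|g\cdot r|\ge|r|/\sqrt3$. In the rebuilding region $p-|c|q$ is positive and of order $n$, so $|r|=O(M)$. In particular, both $k$ and $p-k$ are of order $n$.

The sums of $\sigma_ig_i$ over the sites of $P$ where $\sigma$ agrees and disagrees with $\xi^\mu$ are $(a+a^\mu)/2$ and $(a-a^\mu)/2$. By (12) and $|r|=O(M)$, they equal $(p-k)e_\mu$ and $-ke_\mu$, up to vectors of length $o(n)$. Averaging (22) over each of the two sets gives $\pm r_\mu\le M+o(M)$, which proves (a).

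**2°. Part (b).** Fix $k$ in the stated range, so that $|r_\mu|\le(1-\varepsilon)M$. Put $s=(-1)^k\pi_\mu$ and
$$R=\Big\lfloor\frac{\varepsilon}{30}\sqrt{M/\ln n}\Big\rfloor\to\infty .$$
Let $v^0\in\Lambda_s$ have $\mu$-th coordinate $p-2k$, and let its other coordinates be obtained by rounding $cb^\mu$. Consider the $(2R+1)^{M-1}$ targets $v=v^0+4u$, where $u$ is an integer vector with $u_\mu=0$ and $|u_\nu|\le R$.

Fix $u$, and let $r'$ be $v-cb^\mu$ with its $\mu$-th coordinate replaced by zero. Both $|r'|^2$ and $|4u|^2$ are at most $\varepsilon^2M^2/(25\ln n)$. Given the products $\pi_\nu$ and the columns in $Q$, the vector $r'$ is fixed and each $g_i$, $i\in P$, is uniform. Apply Hoeffding's inequality, and Theorem 3 as in Sec. IV E, 2°. Work on the event that $b^\mu$ satisfies Lemma 1(i). Except with probability $n^{-3}$, the following then hold:

- $|g_i\cdot r'|\le\varepsilon M$ for all $i\in P$;
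- $|g_j\cdot4u|\le M$ for all $j\in Q$;
- at least $\binom pkp^{-(M-1)/2}e^{-\varepsilon'p}$ vectors of $\Sigma_k^\mu$ have $a(\sigma)=v$, where $\varepsilon'>0$ is any sufficiently small constant.

All these vectors satisfy (22). They also have $|g_j\cdot r|\le4M$ for $j\in Q$, so reversing the spin $j$ lowers $|r|^2$ by at most $16|c|M$. By the last assertion of Lemma 2(a), w.h.p. every such reversal lowers $|b|^2$ by at least $4\varepsilon_0n$; this event does not depend on $u$ or $k$. By (7), the vectors are local maxima.

By Markov's inequality and a union bound over $k$, w.h.p. at least half of the targets have the three listed properties for every $k$. Different targets give different vectors. So $\Sigma_k^\mu$ contains at least
$$\frac12\binom pk\left(\frac{2R+1}{\sqrt p}\right)^{M-1}e^{-\varepsilon'p}$$
local maxima. Since $M=O(n/\ln n)$,
$$M\ln\frac{\sqrt p}{2R+1}=O\Big(M\ln\frac{n\ln n}M\Big)=o(n).$$
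The class has $\binom pk=e^{n\rho H(\varphi)+o(n)}$ vectors and $\varepsilon'$ is arbitrary, so (b) follows. ∎

## References

1. L. B. Litinskii, *Fixed points of Hopfield type neural networks*, cond-mat/9906197; see also Theor. Math. Phys. **118** (1999) 107.
2. L. B. Litinskii, *Some rigorous results for the Hopfield model*, cond-mat/0110364.
3. L. Litinskii, M. Malsagov, *Multiplicative neural network with thresholds*, SciTePress, 2013.
4. R. J. McEliece, E. C. Posner, E. R. Rodemich, S. S. Venkatesh, IEEE Trans. Inform. Theory **33** (1987) 461.
5. C. M. Newman, Neural Networks **1** (1988) 223; J. Komlós, R. Paturi, Neural Networks **1** (1988) 239.
6. A. Bovier, V. Gayrard, *The retrieval phase of the Hopfield model*, cond-mat/9507111.
7. J. F. Fontanari, J. Physique **51** (1990) 2421; M. Stojnic, *Capacity of the Hopfield-Hebbian dynamics with correlated patterns*, arXiv:2610.38437.
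8. A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.
9. A. Potukuchi, *Discrepancy in random hypergraph models*, arXiv:1811.01491; D. J. Altschuler, J. Niles-Weed, *The discrepancy of random rectangular matrices*, arXiv:2101.04036.
10. A. Rao, A. Yehudayoff, *Anti-concentration in most directions*, arXiv:1811.06510.
11. V. N. Sudakov, Soviet Math. Dokl. **19** (1978) 1578; P. Diaconis, D. Freedman, Ann. Statist. **12** (1984) 793.
12. M. Talagrand, *Intersecting random half cubes*, Random Struct. Alg. **15** (1999) 436; W. Perkins, C. Xu, *Frozen 1-RSB structure of the symmetric Ising perceptron*, arXiv:2102.05163.
13. R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Relat. Fields **176** (2020) 737.
14. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
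15. M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
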